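# The Exact Risk of Batch Minimum-Norm Regression for Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The batch minimum-norm estimator compresses each batch of a regression data set into one linear equation, and returns the shortest solution of the compressed system. Stein Ioushua, Hasidim, Shayevitz and Feder gave upper and lower bounds on its expected risk, for isotropic Gaussian data and a fixed batch size. We determine the risk exactly. A single closed formula holds for all batch sizes from $1$ to the sample size $n$, with error $O(n^{-1/4})$ in every $L^q$, and $O(n^{-1/2})$ for a fixed batch size. We also find the almost sure behavior of the loss for anisotropic, non-Gaussian features, and for responses that need not follow a linear model. Finally, we prove the conjecture that iterating the algorithm has the same effect as multiplying the batch sizes. We show that in the original model, no rotation-invariant choice of per-batch coefficients beats both the minimum-norm coefficients and the null estimator.

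## 1 Introduction

When a data set is spread over many machines, or arrives faster than it can be forwarded, it is natural to summarize it batch by batch. Overparametrized linear regression is a simple setting in which to measure the statistical effect of doing so. Without batches, the risk of the minimum-norm (min-norm) interpolator is well understood, and it diverges when the number of parameters $p$ approaches the number of samples $n$ [2]. Averages of per-batch estimators have also been analyzed [3, 4]. A plain average, however, retains the bias of a single batch, and this bias is severe when batches are small.

Stein Ioushua, Hasidim, Shayevitz and Feder [1] proposed a different merging step. Their *batch minimum-norm* (BMN) estimator treats the per-batch interpolators as new feature vectors and interpolates once more. They bounded its limiting risk from both sides, and showed that batching removes the divergence at $p=n$. Their bounds do not meet. They also concern only the expected risk, a fixed batch size, and isotropic Gaussian data, and we know of no later improvement. What is the true risk of BMN, and how does it depend on these restrictions? This paper answers both questions.

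### 1.1 Our Contribution

Let $b$ be the batch size, $\gamma=p/n$, and $\xi=\mathsf{SNR}/(1+\mathsf{SNR})$. In the setting of [1], we show that the normalized squared error of BMN converges, almost surely and in expectation, to
$$
R_b=1-\frac{b}{\gamma b+(b-1)\xi}\left(1-\frac{1-\xi}{\xi}\cdot\frac{\gamma b}{\gamma b-1}\right). \tag{1}
$$
This is a special case of Theorem 3, which is non-asymptotic and covers all batch sizes. Theorem 4 removes the assumptions of isotropy, Gaussianity and linearity. It also proves the conjecture on iterated batching made in the discussion section of [1]. Theorem 5 answers another question raised there, on optimizing the per-batch coefficients, within the class of rotation-invariant rules.

The difficulty is that BMN compresses the data with coefficients that depend on both the features and the responses. Results on data-independent sketching, such as [5], therefore do not apply. We use the fact that quadratic forms concentrate simultaneously for all linear combinations of the rows in a batch. This permits a leave-one-batch-out analysis of an arbitrary coefficient rule. A block decomposition controls the smallest singular value of the compressed matrix, and a separate argument handles large batches.

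The normalized compressed rows, and the observation that the min-norm coefficients align with the responses, come from [1]. The formula in our Lemma 3 has the form of the known deterministic equivalents for ridge and ridgeless regression without batches [2, 6, 7, 8]. Its proof adapts the classical leave-one-out method [9, 10]. Lemma 2 uses a block version of the invertibility-via-distance argument of [11].

### 1.2 Ramifications

**Distributed linear regression.** For large batches, we show that BMN is close to the server average multiplied by an explicit factor of at least one. The algorithm finds this factor without knowing the signal or noise level. Weights that sum to more than one are known to be optimal in distributed ridge regression [3].

**Relayed summaries.** Suppose summaries are merged repeatedly along a tree before reaching the server. If each final summary represents $o(n)$ samples, the extra merging steps have no asymptotic effect on the loss, whatever the depth of the tree.

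**Tuning.** The exact risk changes the recommendations obtained from the upper bound. For large $\gamma$, increasing the batch size keeps helping up to $\xi=1/\sqrt2$, rather than $0.6478$. Also, in the presence of noise, the best shrinkage factor is smaller than $\xi$.

## 2 Organization

Section 3 collects notation and two standard inequalities. Sections 4 and 5 define the model and the estimators. Section 6 states the main results and derives the optimal batch size, and Section 7 proves them. Section 8 treats shrinkage and other coefficients, and Section 9 discusses limitations. Three supporting lemmas are proved in the appendix.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $M$ with at most as many rows as columns, $s_{\min}(M)=\min_{\|v\|=1}\|M^Tv\|$. A scalar added to a matrix stands for a multiple of the identity.

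Constants $c,C>0$ depend only on the constants in the assumptions of Section 4. We write $Z=\mathcal O(\eta)$ if $\|Z\|_{L^q}\le C_q\eta$ for every $q\geq1$. Such estimates can be added and multiplied, by the inequalities of Minkowski and Hölder. We will also use the following consequence of Cauchy–Schwarz:
$$
Z=\mathcal O(p^C),\quad \Pr(E)\le Ce^{-c\sqrt p}\quad\Longrightarrow\quad Z\,\mathbf 1_E=\mathcal O(1/p). \tag{2}
$$

A random vector $\theta$ has **profile $(\mu,V)$ with error $\eta$** if
$$
v^T\theta=v^T\mu+\mathcal O(\eta),\qquad \theta^TB\theta=\mu^TB\mu+\operatorname{Tr}(VB)+\mathcal O(\eta), \tag{3}
$$
uniformly over deterministic vectors $v$ and matrices $B$ of norm at most one. The matrix $B$ need not be symmetric. An estimate holds *on an event* if it holds after its error is multiplied by the indicator of that event. If $\|\theta\|=\mathcal O(1)$ and $\eta\le C$, then adding a vector of norm $\mathcal O(\eta)$ to $\theta$ preserves (3).

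### 3.2 Concentration Inequalities

Call a centered random vector $x\in\mathbb R^p$ with covariance $\Sigma$ **$K$-regular** if $K^{-1}I\preceq\Sigma\preceq KI$ and one of the following holds:

- The coordinates of $\Sigma^{-1/2}x$ are independent, with sub-Gaussian norms at most $K$.
- The vector $x$ is a $K$-Lipschitz function of a standard Gaussian vector of any dimension.

**Theorem 1** (Hanson–Wright; [12, Theorem 1.1] and [13, Theorem 2.3]). *If $x$ is $K$-regular, then for every matrix $A$ and every $t>0$,*
$$
\Pr\Big(|x^TAx-\operatorname{Tr}(\Sigma A)|>C\big(\sqrt t\,\|A\|_F+t\|A\|\big)\Big)\le2e^{-t}.
$$

**Theorem 2** (a consequence of Burkholder's inequality [14]). *Let $Z,Z_1,\dots,Z_m$ be functions of $m$ independent variables, where $Z_j$ does not depend on the $j$th variable. For $q\ge2$,*
$$
\|Z-\mathbb EZ\|_{L^q}\le C_q\Big(\sum_j\|Z-Z_j\|_{L^q}^2\Big)^{1/2}.
$$

This form follows because the $j$th Doob martingale difference of $Z$ equals that of $Z-Z_j$.

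## 4 Problem Setup

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^p\times\mathbb R$. They are collected in $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^n$, and split into $m=n/b$ batches $(X_j,Y_j)$ of size $b$. We fix constants $K\geq1$, $\delta\in(0,1)$ and $(K_q)_{q\ge1}$, and assume throughout:

- **(A1)** $n\le Kp$ and $m+b\le(1-\delta)p$.
- **(A2)** $x$ is $K$-regular, with covariance $\Sigma$.
- **(A3)** $\|y\|_{L^q}\le K_q$ for all $q$, $\mathbb Ey^2\ge1/K$, and $\Pr(y=0)=0$.

For fixed $b$ and $\gamma$ and large $p$, (A1) amounts to the condition $\gamma>1/b$ of [1]. The dependence of $y$ on $x$ is unrestricted. The target is the best linear predictor $\beta=\Sigma^{-1}\mathbb E[xy]$, which satisfies $\|\beta\|\le C$.

The **isotropic Gaussian model** is the case $x\sim\mathcal N(0,I)$ and $y=x^T\beta+W$, with independent noise $W\sim\mathcal N(0,\sigma^2)$. There we put
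$$
r=\|\beta\|,\qquad \xi=\frac{r^2}{r^2+\sigma^2},\qquad s=\frac{1-\xi}{\xi},
$$
and keep $\xi\in(0,1]$ fixed. The loss of an estimator is $L(\hat\beta)=\|\hat\beta-\beta\|^2/r^2$, and its risk is $R(\hat\beta)=\mathbb EL(\hat\beta)$. By scaling, we take $r=1$.

### 4.1 Minimum-Norm Estimation

The min-norm estimator is $X^T(XX^T)^{-1}Y$. Its behavior with $k<p$ samples is governed by an effective regularization [2, 6], namely the unique $\lambda_k>0$ with
$$
\operatorname{Tr}\big(\Sigma(\Sigma+\lambda_k)^{-1}\big)=k.
$$
We also define
$$
V_k=\frac{\Sigma(\Sigma+\lambda_k)^{-2}}{\lambda_k\operatorname{Tr}\big(\Sigma(\Sigma+\lambda_k)^{-2}\big)},\qquad\text{so that}\quad \operatorname{Tr}V_k=\frac1{\lambda_k}.
$$
For $\Sigma=I$ we have $\lambda_k=p/k-1$. In general, the matrix $\Pi=\lambda_k(\Sigma+\lambda_k)^{-1}$ satisfies $\operatorname{Tr}\Pi=p-k$ and $\operatorname{Tr}(\Sigma\Pi)=k\lambda_k$. Hence
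$$
\delta p/K\le k\lambda_k\le Kp\qquad\text{for }k\le(1-\delta)p. \tag{4}
$$

## 5 Batch Minimum-Norm Estimation

Following [1], each batch computes
$$
A_j=(X_jX_j^T)^{-1}Y_j,\qquad \hat\beta_j=X_j^TA_j,\qquad Y_j'=A_j^TY_j=\|\hat\beta_j\|^2 .
$$
Let $X'$ be the matrix with rows $\hat\beta_j^T$, and $Y'$ the vector with entries $Y'_j$. The estimator is
$$
\hat\beta_{\rm BMN}=X'^T(X'X'^T)^{-1}Y'.
$$
In **iterated BMN**, the compression $(X,Y)\mapsto(X',Y')$ is applied several times before the last step, with batch sizes $b_1,\dots,b_T\ge2$. We then write $b=b_1\cdots b_T$, and a batch means the $b$ samples behind one final equation.

Both estimators belong to a larger family. A **rule** is a measurable map that assigns a unit vector $u_j\in\mathbb R^b$ to a batch $(X_j,Y_j)$. The same map is used for all batches. It produces the compressed samples
$$
f_j=X_j^Tu_j,\qquad z_j=u_j^TY_j,
$$
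and the estimator $F^T(FF^T)^{-1}z$, where $F$ has rows $f_j^T$. Rescaling an equation does not change its solutions, so BMN corresponds to $u_j=A_j/\|A_j\|$.

## 6 Main Result

Write $D=\gamma b+(b-1)\xi$. For fixed $b$ and $\gamma>1/b$ in the isotropic Gaussian model, the main theorem of [1] states that
$$
\Big(1-\frac1{\gamma b}\Big)^{1+(b-1)\xi}+s\,\frac{b-(b-1)\xi}{D}\;\le\;\lim R(\hat\beta_{\rm BMN})\;\le\;\mathrm{UB}:=\frac{\gamma b-1}{D}+s\,\frac{b-(b-1)\xi}{\gamma b-1}.
$$
Our first result gives the exact value, and allows $b$ to depend on $n$ in any way.

**Theorem 3.** *Consider the isotropic Gaussian model, with (A1) and $\gamma\le K$. Define*
$$
a=\left[\gamma+\xi\,\frac{p-b}{p-\xi b}\Big(1-\frac1b\Big)\Big(1-\frac1m\Big)\right]^{-1},\qquad w=\frac{s}{(1-b/p)(1-m/p)} .
$$
*For every $q\geq1$ and all $p\ge p_0(q)$,*
$$
\big\|L(\hat\beta_{\rm BMN})-\big(1-a(1-w)\big)\big\|_{L^q}\le\frac{C_q}{\sqrt{\max\{b,m\}}}\le C_q\,n^{-1/4}. \tag{5}
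$$
*In particular, for fixed $b$ and $\gamma>1/b$, the loss converges to $R_b$ in (1), almost surely and in every $L^q$.*

By Jensen's inequality, (5) also holds for the risk conditional on the features. Rearranging (1) gives
$$
R_b=\mathrm{UB}-\frac{(b-1)^2(1-\xi)^2}{(\gamma b-1)D}.
$$
Thus the upper bound of [1] is attained only when $b=1$ or there is no noise.

The next theorem treats general data.

**Theorem 4.** *Assume (A1)–(A3) and $\gamma\le K$. There is an event $\Omega$, of probability at least $1-Ce^{-c\sqrt n}$, on which $\hat\beta_{\rm BMN}$ is well defined and the following hold.*

*(i) (Many batches.) Let*
$$
\Gamma_\star=\mathbb E\,\frac{X_1^TY_1Y_1^TX_1}{\|Y_1\|^2},\qquad \mu_\star=b(\Gamma_\star+\lambda_m)^{-1}\Sigma\beta,\qquad e_\star=b\,\mathbb Ey^2-2b\,\beta^T\Sigma\mu_\star+\mu_\star^T\Gamma_\star\mu_\star .
$$
*Then $\hat\beta_{\rm BMN}$ has profile $(\mu_\star,e_\star V_m)$ with error $m^{-1/2}$. The same is true of iterated BMN, with constants independent of the number of iterations.*

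*(ii) (Large batches.) Suppose $b\ge\sqrt n$, and let*
$$
\mu_0=(\Sigma+\lambda_b)^{-1}\Sigma\beta,\qquad e_0=\mathbb E(y-x^T\mu_0)^2,\qquad \tau=\frac{\|\mu_0\|^2+e_0/\lambda_b}{m\|\mu_0\|^2+e_0/\lambda_b}.
$$
*Then $\|\hat\beta_{\rm BMN}-\tau\sum_j\hat\beta_j\|=\mathcal O(b^{-1/2})$, and $\hat\beta_{\rm BMN}$ has profile $(m\tau\mu_0,\;m\tau^2e_0V_b)$ with error $b^{-1/2}$.*

*If $x$ is Gaussian, each $L^q$ estimate in these profiles holds without restriction to $\Omega$, once $p\ge p_0(q)$.*

A profile $(\mu,V)$ determines every bounded quadratic loss, since up to the error of the profile,
$$
(\hat\beta-\beta)^TB(\hat\beta-\beta)=(\mu-\beta)^TB(\mu-\beta)+\operatorname{Tr}(VB).
$$
The choice $B=I$ gives the estimation error, and $B=\Sigma$ gives the excess prediction error. For every $b$, one of the two parts has error at most $n^{-1/4}$. Markov's inequality and the Borel–Cantelli lemma therefore show that this error vanishes almost surely, along any sequence of batch sizes.

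The matrix $\Gamma_\star$ is an expectation over a single batch. When $(x,y)$ is centered and jointly Gaussian, we show in Subsection 7.3 that
$$
\Gamma_\star=\Sigma+(b-1)\frac{\Sigma\beta\beta^T\Sigma}{\mathbb Ey^2}. \tag{6}
$$

The proof has three steps. We first find the profile produced by an arbitrary rule, and obtain (i) by showing that the BMN coefficients are close to $Y_j/\|Y_j\|$. We then apply the same result inside each batch, and obtain (ii) by checking that $\tau\sum_j\hat\beta_j$ nearly solves the compressed system. Theorem 3 follows by evaluating the two profiles.

### 6.1 Optimal Batch Size: Discussion

With $t=\gamma-1/b>0$, formula (1) becomes
$$
1-R_b=\frac{t-\gamma s}{\xi\,t\,(t+1+\gamma s)}.
$$
The derivative in $t$ has the sign of $-t^2+2\gamma st+\gamma s(1+\gamma s)$. So the risk decreases until $t_*=\gamma s+\sqrt{2\gamma^2s^2+\gamma s}$, and increases afterwards. The condition $t_*\ge\gamma$ is equivalent to
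$$
\gamma(2\xi^2-1)\le\xi(1-\xi). \tag{7}
$$
Under (7), $R_b$ decreases in $b$ throughout. Otherwise, the best fixed batch size is one of the admissible integers adjacent to $1/(\gamma-t_*)$. As $\gamma\to\infty$, the threshold in (7) tends to $\xi=1/\sqrt2$.

For a fixed number of batches $m>1/\gamma$, Theorem 3 gives the limit
$$
1-\frac{m}{\gamma m+(m-1)\xi'}\Big(1-\frac{s\gamma m}{\gamma m-1}\Big),\qquad \xi'=\xi\,\frac{\gamma m-1}{\gamma m-\xi}.
$$
This differs from $R_m$ only through $\xi'$, which explains the numerical observation in [1] that batch sizes $b$ and $n/b$ perform similarly. The symmetry is exact without noise. With noise we have $\xi'<\xi$, so using $k\ge2$ batches is strictly better than using batches of size $k$ whenever $R_k<1$.

## 7 Proof of Main Result

The lemmas below use only (A1)–(A3). They allow $n\ll p$, so we may also apply them inside a single batch.

**Lemma 1.** *Let $X_J$ consist of a fixed set of $k$ rows of $X$, and let $A$ be deterministic. With probability at least $1-2e^{-t}$,*
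$$
\sup_{\|u\|=1}\big|u^TX_JAX_J^Tu-\operatorname{Tr}(\Sigma A)\big|\le C\big(\sqrt{k+t}\,\|A\|_F+(k+t)\|A\|\big).
$$
*In particular, the supremum is $\mathcal O(\sqrt{kp})$ if $\|A\|\le1$. Also, $\|X_J\|=\mathcal O(\sqrt p)$, and $\|X_Jv\|=\mathcal O(\sqrt k)$ for every deterministic unit vector $v$.*

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *For every rule, $\Pr(s_{\min}(F)<c\sqrt p)\le Ce^{-cp}$. If $x$ is Gaussian, then also $\|1/s_{\min}(F)\|_{L^q}\le Cp$ for $p\ge p_0(q)$.*

*Proof.* See Appendix A.2. ∎

Viewing one batch as $b$ batches of size one, we get the same conclusions for each $X_j$.

### 7.1 Many Batches

The following lemma is the main tool. A unit ridge penalty is included to keep all moments finite.

**Lemma 3.** *For any rule, define*
$$
\Gamma=\mathbb Ef_1f_1^T,\quad g=\mathbb Ef_1z_1,\quad \nu=\mathbb Ez_1^2,\quad \mu=(\Gamma+\lambda_m)^{-1}g,\quad e=\nu-2g^T\mu+\mu^T\Gamma\mu .
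$$
*Then $\theta=F^T(FF^T+I)^{-1}z$ satisfies $\|\theta\|=\mathcal O(1)$, and has profile $(\mu,eV_m)$ with error $\eta=b\sqrt m/p$. On the event $s_{\min}(F)\ge c\sqrt p$, the estimator $F^T(FF^T)^{-1}z$ has the same profile and error. These statements remain true if $z_j$ is replaced by $f_j^T\beta$.*

We first deduce part (i) of Theorem 4. For this we need to locate the BMN coefficients.

**Lemma 4.** *Whenever all the matrices $X_jX_j^T$ are invertible, the equations of BMN and of iterated BMN are rescalings of those produced by a rule. The angle $\varphi$ between its vector $u_1$ and $Y_1$ satisfies $\mathbb E\sin^2\varphi\le Cb/p$, for any number of iterations.*

*Proof.* See Appendix A.3. ∎

*Proof of Theorem 4(i).* Take the rule of Lemma 4. By Lemma 2, outside an event of probability $Ce^{-cp}$, all the $X_jX_j^T$ are invertible and $s_{\min}(F)\ge c\sqrt p$. Lemma 3 then gives the profile $(\mu,eV_m)$, with error $b\sqrt m/p\le Km^{-1/2}$.

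For the rule $u_\star=Y_1/\|Y_1\|$, the moments $(\Gamma,g,\nu)$ equal $(\Gamma_\star,\,b\Sigma\beta,\,b\,\mathbb Ey^2)$. All three moments are linear in the matrix $u_1u_1^T$, and $\|u_1u_1^T-u_\star u_\star^T\|=|\sin\varphi|$. Since $\|X_1v\|$ and $\|Y_1\|$ are $\mathcal O(\sqrt b)$ for unit $v$, Cauchy–Schwarz gives
$$
\|\Gamma-\Gamma_\star\|+\|g-b\Sigma\beta\|+|\nu-b\,\mathbb Ey^2|\le Cb\sqrt{b/p}. \tag{8}
$$
By (4), $\lambda_m\ge cb$. So the normalized moments $(\Gamma,g,\nu)/\lambda_m$ are bounded for both rules, and differ by $O(m^{-1/2})$. On bounded sets with $\Gamma\succeq0$, both $\mu$ and $e/\lambda_m$ are Lipschitz functions of the normalized moments. Since $\lambda_mV_m$ is positive definite with trace one, the claim follows. ∎

*Proof of Lemma 3.* We use only that $z_j$ is a function of batch $j$ with $z_j=\mathcal O(\sqrt b)$. Put
$$
\epsilon=\sqrt{b/p},\qquad \lambda=\lambda_m,\qquad \Pi=(I+\Sigma/\lambda)^{-1},\qquad \kappa=m\lambda=\operatorname{Tr}(\Sigma\Pi).
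$$
By (4), $\kappa\in[\delta p/K,Kp]$. Note also that $b/p\le\eta$ and $(n/p)\epsilon\le C\eta$.

Let $A$ and $v$ be independent of batch $j$, with $\|A\|\le C$ and $\|v\|=\mathcal O(1)$. Applying Lemma 1 conditionally gives
$$
f_j^TAf_j=\operatorname{Tr}(\Sigma A)+\mathcal O(p\epsilon),\qquad f_j^Tv=\mathcal O(\sqrt b). \tag{9}
$$
From now on, $A$, $B$ and $v$ are deterministic with bounded norms. Taking expectations, we get
$$
|\operatorname{Tr}((\Gamma-\Sigma)A)|\le Cp\epsilon,\qquad \|\Gamma\|+\|g\|+\nu\le Cb. \tag{10}
$$
As $b/\lambda\le Cn/p$, the quantities $1/\lambda$, $\Gamma/\lambda$, $g/\lambda$ and $\mu$ are bounded.

*Step 1: removing a batch.* Let $P=(I+F^TF)^{-1}$, so that $\theta=PF^Tz$. Let $P_j$ and $\theta_j$ be the same objects computed without batch $j$, and set
$$
d_j=1+f_j^TP_jf_j,\qquad \rho_j=z_j-f_j^T\theta_j .
$$
The Sherman–Morrison formula and the identity $\theta=F^T(z-F\theta)$ give
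$$
Pf_j=\frac{P_jf_j}{d_j},\qquad \theta=\theta_j+\frac{\rho_j}{d_j}P_jf_j,\qquad \theta=\sum_j\frac{\rho_j}{d_j}f_j. \tag{11}
$$
Both $\|\theta\|$ and $\|\theta_j\|$ are at most $\|z\|\min\{1,1/s_{\min}(F)\}$, and $\|z\|=\mathcal O(\sqrt n)$. Moreover, $P_j$ dominates the projection onto the orthogonal complement of the other rows, so $d_j\ge1+s_{\min}(F)^2$. Lemma 2, (2) and (9) now yield
$$
\|\theta\|+\|\theta_j\|=\mathcal O(1),\qquad 1/d_j=\mathcal O(1/p),\qquad \rho_j=\mathcal O(\sqrt b).
$$
Substituting these bounds and (9) into the middle identity of (11), we obtain $v^T(\theta-\theta_j)=\mathcal O(b/p)$ and
$$
\theta^TA\theta-\theta_j^TA\theta_j=\frac{\rho_j}{d_j}\theta_j^T(A+A^T)P_jf_j+\frac{\rho_j^2}{d_j^2}f_j^TP_jAP_jf_j=\mathcal O(b/p).
$$
By Theorem 2, $v^T\theta$ and $\theta^TA\theta$ lie within $\mathcal O(\eta)$ of their means. It remains to compute these means. In doing so, we may exchange $\theta_1$ and $\theta$ in any bounded deterministic linear or quadratic form, at cost $O(\eta)$.

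*Step 2: the denominators.* The matrix $P_j-P$ has rank at most one and norm at most one. By Theorem 2,
$$
\operatorname{Tr}(AP_j)=\mathbb E\operatorname{Tr}(AP)+\mathcal O(\sqrt m).
$$
Let $d=\mathbb E\operatorname{Tr}(\Sigma P)$. At least $p-m$ eigenvalues of $P$ equal one, so $d\in[\delta p/K,Kp]$. By (9), $d_j=d+\mathcal O(p\epsilon)$, and hence $1/d_j=1/d+\mathcal O(\epsilon/p)$.

Multiply the identity $I=P+\sum_jP_jf_jf_j^T/d_j$ by $A$ and take expected traces. This gives
$$
\operatorname{Tr}A=\mathbb E\operatorname{Tr}(AP)+\frac md\,\mathbb E\operatorname{Tr}(\Sigma AP)+O(p\epsilon).
$$
Choosing $A=(I+m\Sigma/d)^{-1}B$, we get
$$
\mathbb E\operatorname{Tr}(BP)=\operatorname{Tr}\big((I+m\Sigma/d)^{-1}B\big)+O(p\epsilon). \tag{12}
$$
Let $\phi(t)=\operatorname{Tr}(\Sigma(t+m\Sigma)^{-1})$. For $B=\Sigma$, (12) says that $\phi(d)=1+O(\epsilon)$. On the other hand, $\phi(\kappa)=1$, and $-\phi'\ge c/p$ on $(0,Kp]$. Therefore $d=\kappa+O(p\epsilon)$, and $\|(I+m\Sigma/d)^{-1}-\Pi\|\le C\epsilon$. We conclude that
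$$
\frac1{d_j}=\frac1\kappa+\mathcal O(\epsilon/p),\qquad f_j^TAP_jf_j=\operatorname{Tr}(\Sigma A\Pi)+\mathcal O(p\epsilon). \tag{13}
$$

*Step 3: linear forms.* By independence, $\mathbb E[\rho_1f_1\mid\theta_1]=g-\Gamma\theta_1$. The last identity in (11), together with (13), gives
$$
\mathbb E\,v^T\theta=\frac m\kappa\,\mathbb E[\rho_1v^Tf_1]+O(mb\epsilon/p)=\frac1\lambda v^T(g-\Gamma\,\mathbb E\theta)+O(\eta).
$$
This holds uniformly over unit vectors $v$. The matrix $\tilde\Pi=(I+\Gamma/\lambda)^{-1}$ has norm at most one, and $\mu=\tilde\Pi g/\lambda$. Hence $\|\mathbb E\theta-\mu\|\le C\eta$.

*Step 4: quadratic forms.* Let $h=\mathbb E\rho_1^2/\lambda$, so that $h\le Cn/p$. In $\theta^TA\theta$, expand the left factor by the last identity in (11), and the right factor by the middle one. Using (13) and Step 3,
$$
\begin{aligned}
\mathbb E\,\theta^TA\theta&=m\,\mathbb E\Big[\frac{\rho_1}{d_1}f_1^TA\theta_1\Big]+m\,\mathbb E\Big[\frac{\rho_1^2}{d_1^2}f_1^TAP_1f_1\Big]\\
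&=\frac1\lambda g^TA\mu-\frac1\lambda\mathbb E\,\theta^T\Gamma A\theta+\frac h\kappa\operatorname{Tr}(\Sigma A\Pi)+O(\eta).
\end{aligned}
$$
Take $A=\tilde\Pi B$. Since $\tilde\Pi-\Pi=\tilde\Pi(\Sigma-\Gamma)\Pi/\lambda$, (10) shows that replacing $\tilde\Pi$ by $\Pi$ in the trace term costs $O(h\epsilon)=O(\eta)$. Thus
$$
\mathbb E\,\theta^TB\theta=\mu^TB\mu+\frac h\kappa\operatorname{Tr}(\Sigma\Pi^2B)+O(\eta). \tag{14}
$$
To identify $h$, write $\lambda h=\nu-2g^T\mathbb E\theta_1+\mathbb E\,\theta_1^T\Gamma\theta_1$. Apply (14) with $B=\Gamma/\lambda$, and then (10), to get
$$
h=\frac e\lambda+\frac{h}{\kappa\lambda}\operatorname{Tr}(\Sigma^2\Pi^2)+O(\eta).
$$
The identity $\Sigma\Pi/\lambda=I-\Pi$ implies $\operatorname{Tr}(\Sigma^2\Pi^2)/\lambda=\kappa-\operatorname{Tr}(\Sigma\Pi^2)$. It follows that
$$
\frac h\kappa\operatorname{Tr}(\Sigma\Pi^2)=\frac e\lambda+O(\eta).
$$
Since $|\operatorname{Tr}(\Sigma\Pi^2B)|\le\|B\|\operatorname{Tr}(\Sigma\Pi^2)$, the trace term in (14) equals $e\operatorname{Tr}(V_mB)+O(\eta)$. This proves the profile of $\theta$.

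Finally, the singular value decomposition gives
$$
\|F^T(FF^T)^{-1}z-\theta\|\le\|z\|/s_{\min}(F)^3. \tag{15}
$$
On the event $s_{\min}(F)\ge c\sqrt p$ this is $\mathcal O(1/p)$, and $1/p\le\eta$. ∎

### 7.2 Large Batches

*Proof of Theorem 4(ii).* Here $m\le\sqrt n\le b$. Put
$$
\theta^{(j)}=X_j^T(X_jX_j^T+I)^{-1}Y_j,\qquad S=\sum_j\theta^{(j)},\qquad S_j=S-\theta^{(j)},\qquad \zeta=\frac{\sqrt b}{p}.
$$
Apply Lemma 3 to batch $j$, viewed as $b$ batches of size one. It shows that $\theta^{(j)}$ has profile $(\mu_0,e_0V_b)$ with error $\zeta$. By (4), $m\|\mu_0\|\le C$.

The norms of $S$ and $S_j$ are at most $\|X\|\,\|Y\|\max_k(1+s_{\min}(X_k)^2)^{-1}$. This is $\mathcal O(1)$, by Lemmas 1 and 2 and (2). Since $S_j$ is independent of $\theta^{(j)}$, for $\|B\|\le1$ we have
$$
\theta^{(j)T}BS_j=\mu_0^TBS_j+\mathcal O(\zeta)=(m-1)\mu_0^TB\mu_0+\mathcal O(\zeta),
$$
where the second equality uses $m\|\mu_0\|\le C$. Adding the diagonal term gives
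$$
\theta^{(j)T}BS=m\,\mu_0^TB\mu_0+e_0\operatorname{Tr}(V_bB)+\mathcal O(\zeta). \tag{16}
$$
Summing over $j$, we see that $S$ has profile $(m\mu_0,me_0V_b)$ with error $m\zeta\le Kb^{-1/2}$. As $0<\tau\le1$, the vector $\tau S$ has the profile claimed in the theorem. It remains to compare it with $\hat\beta_{\rm BMN}$.

Let $F$ be the compressed matrix of BMN, and let $\Omega$ be the event that
$$
s_{\min}(F)\ge c\sqrt p,\qquad \|X\|\le C\sqrt p,\qquad s_{\min}(X_j)\ge c\sqrt p\ \text{ and }\ \|Y_j\|^2\ge \frac b{2K}\ \text{ for all }j .
$$
By (A3) and the Chernoff bound, using $e^{-t}\le1-t+t^2/2$ for $t\geq 0$, the last condition fails for a given $j$ with probability at most $e^{-cb}$. Lemmas 1 and 2 then give $\Pr(\Omega^c)\le Ce^{-c\sqrt n}$. We work on $\Omega$ from now on.

By (15), $\|\hat\beta_j-\theta^{(j)}\|=\mathcal O(\zeta/\sqrt p)$. Since $m\le\sqrt n$, the sum $\hat S=\sum_j\hat\beta_j$ satisfies $\|\hat S-S\|=\mathcal O(\zeta)$. Now (16) with $B=I$ and the definition of $\tau$ give
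$$
\tau\hat\beta_j^T\hat S=\|\mu_0\|^2+e_0/\lambda_b+\mathcal O(\zeta)=\|\hat\beta_j\|^2+\mathcal O(\zeta).
$$
Consequently, $\|X'(\tau\hat S)-Y'\|=\mathcal O(\sqrt m\,\zeta)=\mathcal O(p^{-1/2})$.

Next, $X'=\operatorname{diag}(\|A_j\|)F$, and $\|A_j\|\ge\|Y_j\|/\|X\|^2\ge c\sqrt b/p$. Hence $s_{\min}(X')\ge c\sqrt{b/p}$. Both $\tau\hat S$ and $\hat\beta_{\rm BMN}$ lie in the row space of $X'$, so
$$
\|\tau\hat S-\hat\beta_{\rm BMN}\|\le\frac{\|X'(\tau\hat S)-Y'\|}{s_{\min}(X')}=\mathcal O(b^{-1/2}).\qquad∎
$$

### 7.3 Gaussian Features

*Proof of the last assertion of Theorem 4.* For any rule, the estimator has norm at most $\|Y\|/s_{\min}(F)$. For Gaussian features, Lemma 2 bounds each of its moments by a power of $p$, once $p$ is large enough. The profiles above have bounded $\|\mu\|$ and $\operatorname{Tr}V$. By Cauchy–Schwarz, as in (2), the event $\Omega^c$ contributes $O(1/p)$ to each $L^q$ error. ∎

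*Proof of (6).* Conditionally on $Y_1$, the rows of $X_1$ are independent Gaussian vectors, with means $y_i\Sigma\beta/\mathbb Ey^2$ and covariance $\Sigma-\Sigma\beta\beta^T\Sigma/\mathbb Ey^2$. So $X_1^TY_1/\|Y_1\|$ has this same conditional covariance, and conditional mean $\|Y_1\|\Sigma\beta/\mathbb Ey^2$. Now use $\mathbb E\|Y_1\|^2=b\,\mathbb Ey^2$. ∎

*Proof of Theorem 3.* Since $L(\hat\beta)=1-2\beta^T\hat\beta+\|\hat\beta\|^2$, it suffices to prove that, up to the error in (5),
$$
\beta^T\hat\beta_{\rm BMN}=a,\qquad \|\hat\beta_{\rm BMN}\|^2=a(1+w). \tag{17}
$$

*The case $b\le\sqrt n$.* Here $\lambda=\lambda_m=\gamma b-1$. Whenever $\Gamma\beta=\omega\beta$ and $g=k\beta$, the profile in Lemma 3 satisfies
$$
\mu=a_0\beta,\qquad a_0=\frac{k}{\lambda+\omega},\qquad \|\mu\|^2+\frac e\lambda=\frac{\nu-ka_0}{\lambda}. \tag{18}
$$
If moreover $\nu=k/\xi$ and $\omega=1+(k-1)\xi$, this becomes
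$$
a_0=\frac{k}{\gamma b+(k-1)\xi},\qquad \|\mu\|^2+\frac e\lambda=a_0\frac{\gamma b-\xi}{\xi(\gamma b-1)}=a_0(1+w_0),\qquad w_0=\frac{s\gamma b}{\gamma b-1}. \tag{19}
$$
By (6), the profile in Theorem 4(i) is of this form, with $k=b$. Then $a_0$ and $w_0$ differ from $a$ and $w$ by $O(1/m)$, which proves (17).

*The case $b\ge\sqrt n$.* Put $\varrho=b/p$. Then $\lambda_b=(1-\varrho)/\varrho$, $\mu_0=\varrho\beta$, and $e_0=(1-\varrho)^2+s$. With $w_1=s/(1-\varrho)$, we get
$$
\|\mu_0\|^2+e_0/\lambda_b=\varrho(1+w_1),\qquad \tau=\frac{1+w_1}{1+w_1+(m-1)\varrho}.
$$
Note that $m\varrho=1/\gamma$ and $1/(1+w_1)=\xi(p-b)/(p-\xi b)$. So the profile $(\mu,V)$ in Theorem 4(ii) satisfies
$$
\beta^T\mu=a_1:=\Big[\gamma+\xi\frac{p-b}{p-\xi b}\Big(1-\frac1m\Big)\Big]^{-1},\qquad \|\mu\|^2+\operatorname{Tr}V=a_1(1+w_1).
$$
Here $a_1$ and $w_1$ differ from $a$ and $w$ by $O(1/b)$, which again proves (17). Almost sure convergence follows from (5) with $q>4$ and the Borel–Cantelli lemma. ∎

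**Remark 1.** The risk is split in [1] into a parameter bias and an excess noise. The parameter bias is the expected squared distance from $\beta$ to the row space of $F$. To compute it for fixed $b$, apply Lemma 3 with $z_j=f_j^T\beta$, so that the estimator is the projection of $\beta$ onto that space. By (8) and (18), with $k=\omega\to1+(b-1)\xi$, the parameter bias tends to $(\gamma b-1)/D$. The bias upper bound of [1] is therefore exact, and the limiting excess noise is $R_b-(\gamma b-1)/D$.

**Remark 2.** For $b\geq2$, the limiting loss depends on more than the second moments of $(x,y)$. Keep $x\sim\mathcal N(0,I)$, $r=1$ and $\xi<1$. Let the independent noise be zero with probability $1-\pi$, and equally likely to be $\pm\sigma/\sqrt\pi$ otherwise. By symmetry, $\Gamma_\star\beta=\omega\beta$ for some $\omega$, and the noiseless batches alone give $\omega\ge b(1-\pi)^b$. For small $\pi$, this exceeds $1+(b-1)\xi$. Since $k=b$ and $\nu=b/\xi$ are unchanged, (18) gives a limiting loss strictly larger than $R_b$. Thus (6) cannot replace $\Gamma_\star$ in Theorem 4.

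## 8 Shrinkage and Optimal Coefficients

We stay in the isotropic Gaussian model. For $\alpha\in[0,1]$, (17) gives, up to the error in (5),
$$
L(\alpha\hat\beta_{\rm BMN})=1-a\big(2\alpha-\alpha^2(1+w)\big). \tag{20}
$$
The shrinkage variant of [1] is identified there, asymptotically, with the choice $\alpha=\xi$. For this choice and fixed $b$, (20) gives
$$
\lim R(\xi\hat\beta_{\rm BMN})=\frac{\gamma b-1}{D}+\frac{1-\xi}{\gamma b-1}\Big(1-\frac{1-\xi}{D}\Big),
$$
which closes the gap in [1, Theorem 4] as well. The minimizer of (20) is $\alpha=1/(1+w)$, with value $1-a/(1+w)$. This factor is strictly smaller than $\xi=1/(1+s)$ whenever there is noise.

We next ask whether other per-batch coefficients can do better. Call a rule **rotation-invariant** if it is unchanged when $X_j$ is multiplied on the right by an orthogonal matrix. Equivalently, $u_j=\psi(X_jX_j^T,Y_j)$ for some function $\psi$, which may depend on $p$. This class includes subsampling, averaging the samples in a batch, and per-batch ridge regression.

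**Theorem 5.** *In the isotropic Gaussian model, fix $b$, $\gamma>1/b$ and $\alpha\in[0,1]$. The estimator $\hat\beta_\psi$ of any rotation-invariant rule satisfies*
$$
\liminf_{p\to\infty}R(\alpha\hat\beta_\psi)\ge\min\Big\{1,\ \lim_{p\to\infty}R(\alpha\hat\beta_{\rm BMN})\Big\}.
$$

*Proof.* Let $t=X_1\beta\in\mathbb R^b$. Invariance under the orthogonal maps that fix $\beta$ gives $\Gamma\beta=\omega\beta$ and $g=k\beta$. The relevant moments are
$$
\omega=\mathbb E(u_1^Tt)^2,\qquad k=\mathbb E\big[(u_1^Tt)(u_1^TY_1)\big],\qquad \nu=\mathbb E(u_1^TY_1)^2 .
$$
By Lemma 3 and the first paragraph of Subsection 7.3, these numbers determine the risk through (18), up to $o(1)$.

Write $X_1X_1^T=G+tt^T$, where $G$ is a Wishart matrix with $p-1$ degrees of freedom, independent of $(t,Y_1)$. Its density on positive definite matrices is proportional to $(\det G)^{(p-b-2)/2}e^{-\operatorname{Tr}G/2}$. Given $t$, the ratio of the densities of $G+tt^T$ and $G$, evaluated at $G$, is therefore
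$$
\Lambda=(1-t^TG^{-1}t)_+^{(p-b-2)/2}\,e^{\|t\|^2/2}.
$$
Since $G/p\to I$ in probability, $\Lambda\to1$ in probability. The total variation distance between the laws of $(X_1X_1^T,t,Y_1)$ and $(G,t,Y_1)$ equals $\mathbb E(1-\Lambda)_+$, and so tends to zero.

The integrands defining $\omega,k,\nu$ are dominated by $\|t\|^2+\|Y_1\|^2$, whose law does not depend on $p$. Hence replacing $u_1$ by $\psi(G,Y_1)$ changes the three numbers by $o(1)$.

Now $t=\xi Y_1+\sqrt{1-\xi}\,N$, where $N$ is standard Gaussian and independent of $(G,Y_1)$. After the replacement we thus have
$$
k=\xi\nu\in[0,b],\qquad \omega=1+(k-1)\xi.
$$
So (19) applies, and
$$
R(\alpha\hat\beta_\psi)=1-\frac{k}{\gamma b+(k-1)\xi}\big(2\alpha-\alpha^2(1+w_0)\big)+o(1).
$$
The fraction increases with $k$, because $\gamma b>\xi$. The main term therefore lies between its values at $k=0$ and $k=b$. These values are $1$ and $\lim R(\alpha\hat\beta_{\rm BMN})$. ∎

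## 9 Discussion

We determined the loss of BMN for all batch sizes, and for a broad class of feature and response distributions. With many batches, a compression rule affects the loss only through the second moments of one compressed sample. This explains both why iteration has no asymptotic effect and why the min-norm coefficients are extremal. With large batches, BMN reduces to a rescaled average.

Some restrictions remain. We assumed equal batch sizes and a well-conditioned covariance, and we kept $b/p$ and $m/p$ below and away from one. For non-Gaussian features, our estimates exclude an event of very small probability. They give almost sure asymptotics, but do not control the unconditional expectation. The equivalence for iterated BMN is proved only for $b=o(n)$. Finally, we do not claim that the error bound in (5) is optimal at intermediate batch sizes, and it would be interesting to know whether the rate $n^{-1/2}$ holds uniformly in $b$.

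## Appendix A: Additional Proofs

### A.1 Proof of Lemma 1

We may assume that $A$ is symmetric. For a deterministic unit vector $u$, the vector $X_J^Tu=\sum_iu_ix_i$ is centered with covariance $\Sigma$, and it is $CK$-regular. In the first case of the definition, this holds because the coordinates of $\Sigma^{-1/2}X_J^Tu$ are independent normalized sums of independent sub-Gaussian variables. In the second case, $X_J^Tu$ is a $K$-Lipschitz function of the concatenated Gaussian inputs, by Cauchy–Schwarz.

The supremum in the lemma is the norm of the symmetric matrix $X_JAX_J^T-\operatorname{Tr}(\Sigma A)I$. It is at most twice the corresponding maximum over a $1/4$-net of the sphere, which can be chosen with at most $9^k$ points. Apply Theorem 1 at each point, with $t+k\log9$ in place of $t$, and take a union bound.

The remaining claims follow by integrating the tail, using $\|A\|_F\le\sqrt p\,\|A\|$ and $k\le Kp$, and by taking $A=I$ and $A=vv^T$. ∎

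### A.2 Proof of Lemma 2

We may assume that $p$ is large. Partition the rows of a matrix $M$ into blocks $M_1,\dots,M_N$, and let $Q_\ell$ be an orthogonal projection that annihilates all rows outside block $\ell$. Then
$$
s_{\min}(M)\ge N^{-1/2}\min_\ell s_{\min}(M_\ell Q_\ell). \tag{21}
$$
Indeed, every unit vector $v$ has a block with $\|v_\ell\|\ge N^{-1/2}$, and $\|M^Tv\|\ge\|Q_\ell M^Tv\|=\|Q_\ell M_\ell^Tv_\ell\|$.

We claim that for any fixed set $J$ of samples, and any deterministic orthogonal projection $Q$ of rank at least $|J|+\delta p/2$,
$$
\Pr\big(s_{\min}(X_JQ)<c\sqrt p\big)\le Ce^{-cp}. \tag{22}
$$
Split $J$ into a bounded number of blocks $J_\ell$ of size at most $c_0p$, where $c_0$ is a small constant. Let $Q_\ell$ project onto the vectors in the range of $Q$ that are orthogonal to all $x_i$ with $i\in J\setminus J_\ell$. This projection is independent of $X_{J_\ell}$, and $\operatorname{Tr}(\Sigma Q_\ell)\ge\delta p/(2K)$. Apply Lemma 1 conditionally, with $A=Q_\ell$ and $t=c_0p$. With probability at least $1-2e^{-c_0p}$,
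$$
s_{\min}(X_{J_\ell}Q_\ell)^2\ge\frac{\delta p}{2K}-C\big(\sqrt{2c_0}+2c_0\big)p\ge\frac{\delta p}{4K},
$$
provided $c_0$ is small enough. Applying (21) to $M=X_JQ$ proves (22).

Now group the batches into blocks of $\lceil\delta p/(2b)\rceil$ batches each, the last block possibly smaller. There are at most $2K/\delta+1$ blocks, and the set $J_\ell$ of samples in block $\ell$ has size at most $b+\delta p/2$. Let $Q_\ell$ project onto the orthogonal complement of the rows of $F$ outside this block. It is independent of $X_{J_\ell}$, and by (A1),
$$
\operatorname{rank}Q_\ell\ge p-m\ge b+\delta p\ge|J_\ell|+\delta p/2 .
$$
The corresponding block of $F$ is $F_\ell=U_\ell X_{J_\ell}$, where $U_\ell$ has orthonormal rows. However $U_\ell$ depends on the data, we have $s_{\min}(F_\ell Q_\ell)\ge s_{\min}(X_{J_\ell}Q_\ell)$. The first assertion follows from (21) and (22).

For the second assertion, apply (21) to $F$ with single rows as blocks, obtaining projections $Q_j$. Use $\|Q_jf_j\|\ge s_{\min}(X_jQ_j)$, and apply (21) to each $X_jQ_j$, again with single rows. This gives
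$$
s_{\min}(F)\ge n^{-1/2}\min_{i\le n}\|Q^{(i)}x_i\|,
$$
where $Q^{(i)}$ is a projection independent of $x_i$, of rank $d\ge p-m-b\ge\delta p$. For Gaussian $x_i$, conditionally on $Q^{(i)}$, the variable $\|Q^{(i)}x_i\|^2$ stochastically dominates $\chi^2_d/K$. For integers $q\geq1$ and $d\ge2q+1$,
$$
\mathbb E(\chi_d^2)^{-q}=\prod_{l=1}^q(d-2l)^{-1}\le1.
$$
Hence $\mathbb E\,s_{\min}(F)^{-2q}\le K^qn^{q+1}$ once $\delta p\ge2q+1$, which gives the claim. ∎

### A.3 Proof of Lemma 4

The case $b=1$ is trivial, and for $b\ge2$ ordinary BMN is the case $T=1$. If $X_1X_1^T$ is singular, define $u_1=Y_1/\|Y_1\|$, so that $\varphi=0$.

Otherwise, view the successive compressions of the first batch as a tree. A node at level $\ell$ is a set $J$ of $n_\ell=b_1\cdots b_\ell$ samples. We show by induction that its equation is a nonzero multiple of $(X_J^Tu_J,\;u_J^TY_J)$, for a unit vector $u_J$ with $u_J^TY_J\ne0$. For a leaf, take $u_J=1$ and use (A3).

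For an inner node $J$, let $U$ be the block matrix whose rows carry the vectors $u_{J'}^T$ of its children $J'$. These rows are orthonormal. A compression step is unaffected by rescaling its input equations, so we may take
$$
u_J=\frac{U^Tv}{\|v\|},\qquad v=H^{-1}UY_J,\qquad H=\frac{UX_JX_J^TU^T}{\operatorname{Tr}\Sigma}.
$$
The matrix $H$ is positive definite and $UY_J\neq0$, so $u_J^TY_J>0$. This completes the induction, and the vector at the root defines the rule.

Put $\Delta_J=\|X_JX_J^T/\operatorname{Tr}\Sigma-I\|$. Then $\|UY_J-v\|=\|(H-I)v\|\le\Delta_J\|v\|$, so the sine of the angle between $v$ and $UY_J$ is at most $\Delta_J$. Since $u_J$ lies in the row space of $U$, Pythagoras' theorem gives
$$
\begin{aligned}
\operatorname{dist}(Y_J,\mathbb Ru_J)^2&=\|Y_J-U^TUY_J\|^2+\operatorname{dist}(UY_J,\mathbb Rv)^2\\
&\le\sum_{J'}\operatorname{dist}(Y_{J'},\mathbb Ru_{J'})^2+\Delta_J^2\|Y_J\|^2 .
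\end{aligned}
$$
The nodes of each level partition the batch. Iterating the inequality and dividing by $\|Y_1\|^2$, we obtain
$$
\sin^2\varphi\le\sum_{\ell=1}^T\ \max_{J\text{ at level }\ell}\Delta_J^2 .
$$
By Lemma 1, $\mathbb E\Delta_J^4\le Cn_\ell^2/p^2$ at level $\ell$. That level has $b/n_\ell$ nodes, so
$$
\mathbb E\max_{J\text{ at level }\ell}\Delta_J^2\le\Big(\sum_{J\text{ at level }\ell}\mathbb E\Delta_J^4\Big)^{1/2}\le\frac{C\sqrt{b\,n_\ell}}{p}.
$$
Finally, $n_\ell\le2^{\ell-T}b$, so the sum over $\ell$ is at most $Cb/p$. ∎
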